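# A short proof of the noisy recovery theorem for compressively sampled ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the accuracy estimate of Herrholz and Teschke for Tikhonov regularization under a joint sparsity constraint. As in their theorem, the forward operator is diagonalized, the true solution lies outside the constraint ball, and the sensing matrix satisfies a restricted isometry condition. The proof applies one elementary inequality twice, and it needs no decomposition of the error into sparse blocks or into a convex combination of sparse vectors. It covers the finite and the infinite dimensional problem at once, with constants no larger than the original ones. The admissible ratio of the restricted isometry bounds of the stabilized operator grows from $1+\sqrt2$ to $3+2\sqrt2$.

**Keywords:** Compressive sampling, ill-posed problems, joint sparsity, restricted isometry property

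## 1 Introduction

When an ill-posed equation $Kx=y$ has to be solved from a few noisy samples of $y$, the reconstruction must cope with both instability and missing data. Herrholz and Teschke [12] treat the case in which $K$ can be diagonalized. They minimize a Tikhonov functional over a ball of a joint sparsity norm. Their main result, [12, Theorem 14] with its finite dimensional version [12, Theorem 12], bounds the error of the minimizer. It assumes that the true solution lies outside the ball and that the restricted isometry bounds $a\le b$ of the stabilized operator satisfy $b<(1+\sqrt2)a$. Estimates for related problems under source conditions can be found in [8].

The difficult step is to pass from a small residual to a small error, since the isometry bounds concern sparse vectors and the error is not sparse. The established proofs resolve this by writing the error in terms of sparse vectors, in one of two ways.

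The first way is to sort the error, cut it into blocks of length $k$, and compare each block with its predecessor. Candès [5] obtained the condition $\delta_{2k}<\sqrt2-1$ in this manner, and [12] adapts his proof. See [1] for a refinement and [7, 9] for vector-valued results. The short textbook version, see [11, Theorem 6.9] or [2, Section 15.3], requires $\delta_{2k}<1/3$. This corresponds to $b<2a$ and does not cover the range of [12].

The second way is to represent the tail of the error as a convex combination of sparse vectors, see [4, 15]. Cai and Zhang [4] thereby reached the sharp condition $\delta_{2k}<1/\sqrt2$. They construct the combination by induction, insert it into a quadratic identity with tuned parameters, and solve a quadratic inequality. Extensions to group sparsity are given in [13, 14].

In this paper neither representation is needed. We pair the error $h$ with a test vector $w$ and show that $\langle w,h\rangle$ is controlled by only $2k$ rows of $w$. Two choices of $w$ and one linear inequality then complete the difficult step. The resulting theorem contains those of [12] and holds whenever $b<(3+2\sqrt2)a$, the other assumptions being unchanged.

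The individual ingredients are known. The cone inequality (3.2) is standard, see [5]. Estimate (3.3) is the classical duality between the sum of the $k$ largest moduli and the norm $\max(\|\cdot\|_\infty,\|\cdot\|_1/k)$, see [3, Chapter IV]. It is the dual counterpart of the convex representation in [4, 15]. Reading the isometry property as a bound on submatrices of $I-A^TA$ is familiar from the analysis of thresholding algorithms [11, Chapter 6]. The gain from estimating diagonal and off-diagonal terms jointly appears in [1], and conditions on the ratio of the isometry bounds appear in [10]. The residual bound (4.4) is a variant of [12, Lemma 10]. Our contribution is the direct argument of Section 3, which to our knowledge is new. None of the cited recovery results is used in the proof.

*Organization of the paper:* Section 2 fixes the model and the notation. Section 3 bounds the error in terms of the residual. Section 4 derives the recovery theorem and compares it with the original statement.

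## 2 Preliminaries

This section recalls the setting of [12] and records the isometry bounds of the stabilized operator.

### 2.1 Joint sparsity

Let $\Lambda$ be a nonempty, finite or countable set. Let $H=(\ell_2(\Lambda))^m$ be the real Hilbert space of arrays $x=(x_{\ell,\lambda})$, with norm $\|\cdot\|$. We write $x_\lambda\in\mathbb R^m$ for the columns of $x$. The row norms and the joint sparsity measure, called $\Psi_{1,2}$ in [12], are

$$|x|_\ell=\Big(\sum_{\lambda\in\Lambda}x_{\ell,\lambda}^2\Big)^{1/2},\qquad \Psi(x)=\sum_{\ell=1}^m|x|_\ell\ .$$

For $S\subseteq\{1,\dots,m\}$, the array $x_S$ agrees with $x$ in the rows indexed by $S$ and vanishes elsewhere. We have $\|x\|\le\Psi(x)$ and, by the Cauchy–Schwarz inequality, $\Psi(x_S)\le|S|^{1/2}\|x_S\|$.

Fix an integer $k\ge1$. The *$k$ largest rows* of a collection are selected by their norms, with ties broken arbitrarily. If there are fewer than $k$ rows, all are selected. Keeping the $k$ largest rows of $d$ gives its best $k$-row approximation $d^k$.

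### 2.2 Sensing model and isometry bounds

Let $A\in\mathbb R^{p\times m}$ be the sensing matrix, and let $\kappa_{\ell,\lambda}$ be the diagonal entries of $K$ with respect to the synthesis and sampling systems. Put $\kappa_{min}=\inf|\kappa_{\ell,\lambda}|$ and $\kappa_{max}=\sup|\kappa_{\ell,\lambda}|$, where $0<\kappa_{max}<\infty$. Define $D:H\to H$ and $T:H\to(\ell_2(\Lambda))^p$ by

$$(Dx)_{\ell,\lambda}=\kappa_{\ell,\lambda}x_{\ell,\lambda}\ ,\qquad (Tx)_\lambda=Ax_\lambda\ .$$

The coefficients $d\in H$ of the solution are observed through

$$y^\delta=TDd+z\ ,\qquad\|z\|\le\delta\ . \tag{2.1}$$

Given $\alpha\ge0$ and $R>0$, the reconstruction $d^*$ is a solution of

$$\min_{x\in B_R}\ \|y^\delta-TDx\|^2+\alpha\|x\|^2\ ,\qquad B_R=\{x\in H:\Psi(x)\le R\}\ . \tag{2.2}$$

A minimizer exists because the functional is convex and continuous and $B_R$ is closed, bounded and convex. The $B_R$-best approximate solution $d^\dagger$ is the element of least norm among the minimizers of $\|TD(x-d)\|$ over $B_R$. We shall use only that $d^\dagger\in B_R$.

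**Definition 1 (isometry constant)** *By $\delta_{2k}$ we denote the least number for which*

$$(1-\delta_{2k})\|u\|^2\le\|Au\|^2\le(1+\delta_{2k})\|u\|^2$$

*whenever $u\in\mathbb R^m$ has at most $2k$ nonzero entries.*

Set $L=(D^*T^*TD+\alpha I)^{1/2}$, so that $\|Lx\|^2=\|TDx\|^2+\alpha\|x\|^2$, and put

$$a=\kappa_{min}^2(1-\delta_{2k})+\alpha\ ,\qquad b=\kappa_{max}^2(1+\delta_{2k})+\alpha\ .$$

Applying Definition 1 to each column of $Dx$ and summing over $\lambda$ gives

$$a\|x\|^2\le\|Lx\|^2\le b\|x\|^2\qquad\text{if $x$ has at most $2k$ nonzero rows.} \tag{2.3}$$

(If $\delta_{2k}>1$, the lower bound holds simply because $a\le\alpha$.) Our condition on these bounds is

$$b<(3+2\sqrt2)\,a\ . \tag{2.4}$$

It implies $a>0$. With

$$c=\frac{a+b}2\ ,\qquad\eta=\frac{b-a}{b+a}\ ,$$

it also gives $\sqrt2\,\eta<1$, since $3+2\sqrt2=(\sqrt2+1)/(\sqrt2-1)$.

## 3 Error estimates by test vectors

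In this section we bound $\|h\|$ in terms of $\|Lh\|$ for every perturbation $h$ that does not increase $\Psi$. The first statement does not involve the sensing operator.

**Lemma 1** *Let $d,h\in H$ satisfy $\Psi(d+h)\le\Psi(d)$. Let $S$ index the $k$ largest rows of $h$, and put*

$$\sigma=\Psi(d^k-d)\ ,\qquad N=\sqrt2\,\|h_S\|+2k^{-1/2}\sigma\ .$$

*Then for every $w\in H$ there is a set $U\supseteq S$ with $|U|\le2k$ such that*

$$\langle w,h\rangle\le N\,\|w_U\|\ . \tag{3.1}$$

*Proof.* Let $\mathcal I$ index the $k$ largest rows of $d$. By the triangle inequality,

$$\Psi(d_{\mathcal I})+\sigma=\Psi(d)\ge\Psi(d+h)\ge\Psi(d_{\mathcal I})-\Psi(h_{\mathcal I})+\Psi(h_{\mathcal I^c})-\sigma\ .$$

Since $\Psi(h_{\mathcal I})\le\Psi(h_S)$ and $\Psi(h_{S^c})\le\Psi(h_{\mathcal I^c})$, it follows that

$$\Psi(h_{S^c})\le\Psi(h_S)+2\sigma=:k\tau\ . \tag{3.2}$$

By the choice of $S$, we also have $|h|_\ell\le\Psi(h_S)/k\le\tau$ for $\ell\notin S$.

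Let $J$ index the $k$ largest rows of $w$ outside $S$, and put $U=S\cup J$. Let $\mu$ be the largest row norm of $w$ outside $U$, with $\mu=0$ if no row is left. Then $|w|_\ell\ge\mu$ on $J$ and $\mu|J|=\mu k$. Hence

$$\langle w,h_{S^c}\rangle\le\sum_{\ell\in J}(|w|_\ell-\mu)\,|h|_\ell+\mu\Psi(h_{S^c})\le\tau\big(\Psi(w_J)-k\mu\big)+\mu k\tau=\tau\Psi(w_J)\ . \tag{3.3}$$

Finally, $\Psi(w_J)\le\sqrt k\,\|w_J\|$ and $\sqrt k\,\tau\le\|h_S\|+2k^{-1/2}\sigma$. Adding $\langle w,h_S\rangle\le\|w_S\|\|h_S\|$ to (3.3), we obtain

$$\langle w,h\rangle\le\big(\|w_S\|+\|w_J\|\big)\|h_S\|+2k^{-1/2}\sigma\,\|w_J\|\le N\|w_U\|\ ,$$

because $\|w_S\|^2+\|w_J\|^2=\|w_U\|^2$. □

**Proposition 2** *Assume (2.4), and let $d,h\in H$ satisfy $\Psi(d+h)\le\Psi(d)$. Then*

$$\|h\|\le C_0\,k^{-1/2}\Psi(d^k-d)+\Gamma\,\|Lh\|\ ,\qquad C_0=\frac2{1-\sqrt2\,\eta}\ ,\quad\Gamma=\frac{\sqrt{2b}}{c\,(1-\sqrt2\,\eta)}\ . \tag{3.4}$$

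*Proof.* We apply Lemma 1 twice. The choice $w=h$ gives $\|h\|\le N$.

Next choose $w=Eh_S$, where $E=I-c^{-1}L^2$, and let $U$ be the set provided by the lemma. By (2.3), we have $|\langle Ex,x\rangle|\le\eta\|x\|^2$ for all $x$ supported on the rows in $U$. On this subspace the map $x\mapsto(Ex)_U$ is self-adjoint, so its norm is at most $\eta$. As $S\subseteq U$, we get $\|w_U\|\le\eta\|h_S\|$. By (3.1) and (2.3),

$$\|h_S\|^2=\langle h_S,h\rangle=\langle w,h\rangle+c^{-1}\langle Lh_S,Lh\rangle\le\|h_S\|\Big(\eta N+\frac{\sqrt b}{c}\|Lh\|\Big)\ .$$

Thus $\|h_S\|$ is at most the last bracket, and the definition of $N$ yields

$$N\le\sqrt2\,\eta\,N+\frac{\sqrt{2b}}c\|Lh\|+2k^{-1/2}\sigma\ .$$

Since $\sqrt2\,\eta<1$, solving for $N$ proves (3.4). □

## 4 Sparse recovery for the ill-posed model

It remains to estimate the residual of the minimizer. We then check that the result includes the theorems of [12] together with their constants.

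### 4.1 The recovery theorem

**Theorem 3 (noisy recovery)** *Let $d$ and $y^\delta$ satisfy (2.1), and let $\alpha\ge0$. Suppose that $0<R\le\Psi(d)$ and*

$$\delta_{2k}<\frac{(3+2\sqrt2)\kappa_{min}^2-\kappa_{max}^2+(2+2\sqrt2)\alpha}{(3+2\sqrt2)\kappa_{min}^2+\kappa_{max}^2}\ . \tag{4.1}$$

*Then every minimizer $d^*$ of (2.2) obeys*

$$\|d^*-d\|\le C_0k^{-1/2}\Psi(d^k-d)+C_1\|L(d^\dagger-d)\|+C_2\delta+C_3\sqrt\alpha\,R\ , \tag{4.2}$$

*with $C_0$ and $\Gamma$ as in (3.4), $C_1=\sqrt2\,\Gamma$ and $C_2=C_3=2\Gamma$.*

*Proof.* Condition (4.1) is (2.4) solved for $\delta_{2k}$. Since $\Psi(d^*)\le R\le\Psi(d)$, Proposition 2 applies to $h=d^*-d$.

Put $Mx=(TDx,\sqrt\alpha\,x)$ and $g=(y^\delta,0)$. Then $\|Mx\|=\|Lx\|$, and the functional in (2.2) equals $\|Mx-g\|^2$. The minimality of $d^*$ gives

$$\|Lh\|\le\|Md^*-g\|+\|Md-g\|\le\|Md^\dagger-g\|+\|Md-g\|\ . \tag{4.3}$$

With $v=d^\dagger-d$ we have $\|d^\dagger\|\le R$ and $\|d\|\le R+\|v\|$. Therefore

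$$\begin{aligned}\|Lh\|&\le\big(\|TDv\|+\delta+\sqrt\alpha\,R\big)+\big(\delta+\sqrt\alpha\,R+\sqrt\alpha\,\|v\|\big)\\&\le\sqrt2\,\|Lv\|+2\delta+2\sqrt\alpha\,R\ .\end{aligned} \tag{4.4}$$

Inserting this into (3.4) proves (4.2). □

### 4.2 Relation to the original condition and constants

Theorem 14 of [12] asserts (4.2) under the assumptions $d\notin B_R$ and

$$\delta_{2k}<\frac{(1+\sqrt2)\kappa_{min}^2-\kappa_{max}^2+\sqrt2\,\alpha}{(1+\sqrt2)\kappa_{min}^2+\kappa_{max}^2}\ .$$

The first assumption means $R<\Psi(d)$. The second means $b<(1+\sqrt2)a$, which implies (2.4). Hence Theorem 3 applies.

The constants obtained in [12] are expressed through

$$\theta=\frac{\sqrt b}{a}\ ,\qquad\rho=\frac{b-a}{\sqrt2\,a}<1\ .$$

Since $c\ge a$, we have $\sqrt2\,\eta=(b-a)/(\sqrt2\,c)\le\rho$ and $\Gamma\le\sqrt2\,\theta/(1-\rho)$. This gives the following comparison.

| | $(1-\rho)C_0$ | $(1-\rho)C_1$ | $(1-\rho)C_2$ | $(1-\rho)C_3$ |
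|---|---|---|---|---|
| Value in [12] | $2(1+\rho)$ | $2\sqrt2\,\theta$ | $4\theta$ | $6\theta$ |
| Upper bound for Theorem 3 | $2$ | $2\theta$ | $2\sqrt2\,\theta$ | $2\sqrt2\,\theta$ |

Thus Theorem 3 contains [12, Theorem 14] with its explicit constants. If $\Lambda$ is a single point, then $H=\mathbb R^m$ and $\Psi$ is the $\ell_1$-norm, and we obtain [12, Theorem 12].

**Remark 4** For $\alpha>0$ one has the trivial bound $\|h\|\le\alpha^{-1/2}\|Lh\|$. Together with (4.4), it gives an estimate of the form (4.2) without any isometry condition. Its constants, however, diverge as $\alpha\to0$ even for well-posed problems, so it does not recover the theorem of [12] in general. The constants of Theorem 3 stay bounded as $\alpha\to0$ whenever (4.1) holds at $\alpha=0$.

**Remark 5** Let $\Lambda$ be a single point, $D=I$ and $\alpha=0$. Then (2.4) becomes $\delta_{2k}<1/\sqrt2$, and Proposition 2 states that $\|d+h\|_{\ell_1}\le\|d\|_{\ell_1}$ implies

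$$\|h\|_{\ell_2}\le\frac{2k^{-1/2}\|d^k-d\|_{\ell_1}+\sqrt{2(1+\delta_{2k})}\,\|Ah\|_{\ell_2}}{1-\sqrt2\,\delta_{2k}}\ .$$

Section 3 therefore also proves stable recovery by $\ell_1$-minimization under the order-$2k$ condition of Cai and Zhang [4]. For every $\varepsilon>0$ and all sufficiently large $k$, there is a matrix with $\delta_{2k}<1/\sqrt2+\varepsilon$ for which $\ell_1$-minimization fails to recover some $k$-sparse vector from exact data, see [6] and [4, Theorem 2.2]. Consequently, an estimate of the form (3.4) cannot hold for all $k$ if $3+2\sqrt2$ in (2.4) is replaced by a larger number.
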